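# A correlation inequality for self-normalized statistics and the coverage of confidence intervals after diagnostic checking in weak SARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for a seasonal ARMA (SARMA) model are normally reported only when the model has passed a portmanteau test. With uncorrelated but dependent errors, the estimator and the test can be asymptotically dependent, and self-normalization adds dependence through the random normalizers. We prove that a scalar self-normalized statistic and a self-normalized Wald statistic of any dimension are positively quadrant dependent. They may be built on arbitrarily correlated Brownian motions, with arbitrary quadratic normalizers. Hence, in a correctly specified weak SARMA model satisfying moment, mixing and nondegeneracy conditions, the self-normalized interval for a scalar parameter keeps at least its nominal asymptotic coverage, conditionally on passing the self-normalized portmanteau test. This holds at all levels and for every fixed number of lags. The key step is that the acceptance probability of the test is a complete Bernstein function along every rank-one increase of its weight matrix. For confidence ellipsoids we reach the same conclusion when both statistics share an equal-weight normalizer with enough terms.

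**AMS subject classifications:** Primary 62M10, 60E15; secondary 62F25.

**Keywords:** Complete Bernstein function, correlation inequality, portmanteau test, pre-testing, self-normalization, weak SARMA models.

## 1. Introduction

Let $(X_t)_{t\in\mathbb Z}$ be the stationary solution of the SARMA$(p,q)(P,Q)_s$ equation
$$a_{\theta_0}(L)\,\mathbf a_{\theta_0}(L^s)X_t=b_{\theta_0}(L)\,\mathbf b_{\theta_0}(L^s)\epsilon_t .\tag{1}$$
Here $L$ is the lag operator and $s$ is the period. The four polynomials have constant term one, and $\theta_0$ collects their $k_0=p+q+P+Q$ other coefficients. The model is called *strong* if the errors are independent and identically distributed. It is called *weak* if one only assumes:

**(A0)** The variables $\epsilon_t$ are centered and uncorrelated, with variance $\sigma_0^2>0$.

A fitted model is usually checked with the portmanteau tests of Box and Pierce (1970) and Ljung and Box (1978); see McLeod (1978) for the seasonal case. Francq, Roy and Zakoïan (2005) showed that their chi-squared calibration fails for weak models. Self-normalization (Kiefer, Vogelsang and Bunzel, 2000; Lobato, 2001) restores a pivotal limit. It was applied to residual autocorrelations by Boubacar Maïnassara and Saussereau (2018), and to model (1) by Boubacar Maïnassara and Ilmi Amir (2019). It also yields confidence intervals (Boubacar Maïnassara, Esstafa and Saussereau, 2019).

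These results treat the test and the intervals separately. In practice the test decides whether the intervals are used, so the relevant quantity is
$$\mathbb P(\text{the interval covers}\mid\text{the model passes the test}).\tag{2}$$
For strong models the two events are asymptotically independent, but for weak models they need not be. If the test has level $\alpha$ and the interval has coverage $1-\beta$, the elementary lower bound for (2) is $1-\beta/(1-\alpha)$. It deteriorates as the screening becomes stricter.

When covariance matrices are estimated consistently, the limiting events are symmetric convex sets for a Gaussian vector. Such sets are positively correlated. This was proved by Khatri (1967) and Šidák (1967) when one of them is a slab, and by Royen (2014) in general. De Chaisemartin and D'Haultfœuille (2024) deduced that specification tests do not reduce coverage in a correct model. Theirs is the closest earlier result.

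That argument does not cover self-normalized statistics. Their normalizers stay random in the limit, and their acceptance regions are not convex in the underlying Gaussian variables. Inequalities with separate random denominators go back to Halperin (1967) and Šidák (1971), for scalar Student statistics. The product inequalities for powers of Gaussian variables and Wishart minors (Ouimet and Greaves, 2026; Wang, 2026) correspond to the limit in which the critical values vanish. A portmanteau test requires an inequality at fixed critical values, for a statistic that inverts a random matrix whose law is not Wishart.

This paper proves such an inequality (Theorem 2). It implies that the limit of (2) is at least $1-\beta$ for a scalar parameter in a correctly specified model, and it identifies the cases of equality (Theorem 5). The proof rests on an analytic property of the law of self-normalized Wald statistics (Theorem 3). Neither the inequality nor this property depends on model (1).

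Section 2 gives the assumptions and the joint limit of the two statistics. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the appendix.

## 2. Estimating and checking weak SARMA models

Let $\epsilon_t(\theta)$ be the stationary error sequence obtained by solving (1) at $\theta$. Let $e_t(\theta)$ be its version computed from $X_1,\dots,X_n$ with zero initial values. Put $d_t=\partial\epsilon_t(\theta_0)/\partial\theta$ and $J=\mathbb E\,d_td_t'$.

**(A1)** The process $(\epsilon_t)$ is strictly stationary and ergodic.

**(A2)** The parameter space $\Theta$ is compact and contains $\theta_0$ in its interior. For $\theta\in\Theta$, the four polynomials have no zero in the closed unit disc. The equality $\epsilon_t(\theta)=\epsilon_t$ a.s. implies $\theta=\theta_0$, and $J$ is nonsingular.

**(A3)** For some $\delta>0$, $\mathbb E|\epsilon_t|^{4+2\delta}<\infty$ and the strong mixing coefficients satisfy $\sum_h\alpha_\epsilon(h)^{\delta/(2+\delta)}<\infty$.

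The quasi-maximum likelihood estimator $\hat\theta_n$ minimizes $\sum_{t\le n}e_t^2(\theta)$. It satisfies
$$\sqrt n(\hat\theta_n-\theta_0)=n^{-1/2}\sum_{t=1}^nu_t+o_{\mathbb P}(1),\qquad u_t=-J^{-1}d_t\epsilon_t;\tag{3}$$
see Francq and Zakoïan (1998) and Section 2 of Boubacar Maïnassara and Ilmi Amir (2019).

Fix $m\ge1$, and let $\hat\gamma_m$ be the vector of the first $m$ residual autocovariances. Its influence function is
$$v_t=(\epsilon_{t-1},\dots,\epsilon_{t-m})'\epsilon_t+\Phi_mu_t,\qquad \Phi_m=\mathbb E\{(\epsilon_{t-1},\dots,\epsilon_{t-m})'d_t'\}.$$
Write $\Omega_{uu},\Omega_{uv},\Omega_{vv}$ for the blocks of the long-run covariance matrix $\Omega$ of $(u_t',v_t')'$.

**(A4)** The matrices $\Omega_{uu}$ and $\Omega_{vv}$ are nonsingular.

Define $\hat u_t$ and $\hat v_t$ by substituting the residuals $e_t(\hat\theta_n)$, their derivatives, and the empirical versions of $J$ and $\Phi_m$. The *partial-sum normalizer* is
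$$\hat C^u=n^{-2}\sum_{t=1}^n\hat S_t\hat S_t',\qquad \hat S_t=\sum_{j\le t}(\hat u_j-\bar{\hat u}).$$
The *equal-weight normalizer* with $\nu$ terms (see Müller, 2007) is instead
$$\hat C^u=\sum_{j=1}^\nu\xi_j\xi_j',\qquad \xi_j=n^{-1/2}\sum_{t=1}^n\sqrt2\cos(\pi jt/n)(\hat u_t-\bar{\hat u}).$$
Define $\hat C^v$ in the same way from $\hat v_t$. For a $k\times k_0$ matrix $R$ of rank $k$, set
$$Q_m^{\rm SN}=n\hat\gamma_m'(\hat C^v)^{-1}\hat\gamma_m,\qquad T_n(\tau)=n(R\hat\theta_n-\tau)'(R\hat C^uR')^{-1}(R\hat\theta_n-\tau).$$
With the partial-sum normalizer, $Q_m^{\rm SN}$ is the statistic of Boubacar Maïnassara and Ilmi Amir (2019).

To describe the limits, call a *quadratic normalizer* any nonnegative trace-class operator $K$ on $L^2_0=\{f\in L^2[0,1]:\int f=0\}$. Let $(\lambda_j,\varphi_j)$ be its eigenvalues and orthonormal eigenfunctions. For a $d$-dimensional Brownian motion $W$ with nonsingular covariance, define
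$$V_K(W)=\sum_j\lambda_j\Big(\int\varphi_j\,dW\Big)\Big(\int\varphi_j\,dW\Big)',\qquad \mathcal U_K(W)=W(1)'V_K(W)^{-1}W(1).$$
We always require $\operatorname{rank}K\ge d$, so that $V_K(W)$ is almost surely invertible. The statistic $\mathcal U_K(W)$ is unchanged by nonsingular linear transformations of $W$. Its law is therefore pivotal, and it is continuous.

Both normalizers above have $\varphi_j(r)=\sqrt2\cos(\pi jr)$. The partial-sum normalizer has $\lambda_j=(\pi j)^{-2}$, which gives Lobato's distribution. The equal-weight normalizer has $\lambda_j=\mathbf 1_{j\le\nu}$.

**Proposition 1.** *Under (1) and (A0)–(A4), let $K_0$ and $K_1$ be the operators of the normalizers used in $T_n$ and $Q_m^{\rm SN}$. Then*
$$\big(T_n(R\theta_0),\,Q_m^{\rm SN}\big)\xrightarrow{\rm d}\big(\mathcal U_{K_0}(RW_u),\,\mathcal U_{K_1}(W_v)\big),$$
*where $(W_u,W_v)$ is a Brownian motion with covariance $\Omega$.*

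## 3. Inference after diagnostic checking

### 3.1. A correlation inequality for self-normalized statistics

Let $(W_0,W_1)$ be a centered Brownian motion in $\mathbb R^k\times\mathbb R^m$. Each of $W_0$ and $W_1$ has nonsingular covariance, and their cross-covariance is arbitrary.

**Theorem 2.** *Let $k=1$. For every $m\ge1$, all quadratic normalizers $K_0,K_1$ and all $c_0,c_1>0$,*
$$\mathbb P\{\mathcal U_{K_0}(W_0)\le c_0,\ \mathcal U_{K_1}(W_1)\le c_1\}\ \ge\ \mathbb P\{\mathcal U_{K_0}(W_0)\le c_0\}\,\mathbb P\{\mathcal U_{K_1}(W_1)\le c_1\}.\tag{4}$$
*Equality holds if and only if $W_0$ and $W_1$ are independent.*

The two operators need not commute. In particular, the theorem covers the fixed-$b$ limits of Kiefer and Vogelsang (2005) with positive semidefinite kernels, even when the two statistics use different kernels or bandwidths.

The main ingredient is the following result. Let $Y$ be an $N\times m$ standard Gaussian matrix, with $N\ge m$, and let $Z\sim\mathcal N(0,I_m)$ be independent of $Y$. For a positive definite $N\times N$ weight matrix $\Lambda$, define the acceptance probability
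$$\Psi_m(\Lambda)=\mathbb P\{Z'(Y'\Lambda Y)^{-1}Z\le1\}.$$

Recall that $f:(0,\infty)\to[0,\infty)$ is a *complete Bernstein function* if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on the upper half-plane. Such functions satisfy $(-1)^{j-1}f^{(j)}\ge0$ for all $j\ge1$, and the class is closed under pointwise limits (Schilling, Song and Vondraček, 2012, Chapters 6 and 7).

**Theorem 3.** *For all $N\ge m\ge1$, every positive definite $\Lambda$ and every $x\in\mathbb R^N$, the function $t\mapsto\Psi_m(\Lambda+txx')$ is a complete Bernstein function.*

For equal weights, rotational symmetry allows both statistics to be multivariate.

**Theorem 4.** *Inequality (4) holds for all $k,m\ge1$ if $K_0=K_1$ is an orthogonal projection of rank $\nu\ge k+m-1$.*

### 3.2. Conditional coverage

Fix $\alpha,\beta\in(0,1)$. Let $c_0$ be the $1-\beta$ quantile of the first limit in Proposition 1, and let $c_1$ be the $1-\alpha$ quantile of the second. The confidence region for $R\theta_0$, and the event that the model passes the test, are
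$$\mathcal I_n=\{\tau:T_n(\tau)\le c_0\},\qquad \mathcal A_n=\{Q_m^{\rm SN}\le c_1\}.$$

**Theorem 5.** *Assume (1) and (A0)–(A4), with $m$ fixed.*

*(i) If $k=1$, then for either choice of each normalizer,*
$$\lim_{n\to\infty}\mathbb P(R\theta_0\in\mathcal I_n\mid\mathcal A_n)\ge1-\beta,\tag{5}$$
*with equality if and only if $R\Omega_{uv}=0$.*

*(ii) Conditionally on $\mathcal A_n$, any $r$ such intervals with nominal coverages $1-\beta_1,\dots,1-\beta_r$ cover simultaneously with lower limiting probability at least $1-\sum_i\beta_i$.*

*(iii) Inequality (5) holds for every $k$ if both statistics use the equal-weight normalizer with the same $\nu\ge k+m-1$.*

Thus the usual critical values need no correction for the diagnostic step. The same holds for the Ljung–Box version of $Q_m^{\rm SN}$, which differs from it by $o_{\mathbb P}(1)$ under (A4).

## 4. Illustrations

### 4.1. A model with ARCH errors

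Let $X_t=\epsilon_t-b\epsilon_{t-1}$ with $0<|b|<1$. Let $(\epsilon_t)$ be a Gaussian ARCH(1) process with coefficient $\alpha_1$, where $3\alpha_1^2<1$. The products $\epsilon_t\epsilon_{t-h}$ are mutually uncorrelated, and
$$\Gamma_h:=\sigma_0^{-4}\,\mathbb E\,\epsilon_t^2\epsilon_{t-h}^2=1+\frac{2\alpha_1^h}{1-3\alpha_1^2}.$$
Here $d_t=\sum_{h\ge1}b^{h-1}\epsilon_{t-h}$. Put $g=1-b^2$ and $S=g\sum_{h\ge1}b^{2h-2}\Gamma_h$. For $m=1$, the correlation between $W_u$ and $W_v$ is
$$-\frac{g(\Gamma_1-S)}{\sqrt{gS\{(1-2g)\Gamma_1+gS\}}}.$$
It vanishes only when $\alpha_1=0$. For $b=-0.6$ and $\alpha_1=0.45$ it is about $-0.29$, so the inequality in (5) is strict.

### 4.2. The form of the test matters

Take $m=2$, let $W_1$ be standard, and let $W_0$ be its first coordinate. Put $V=V_K(W_1)$, and consider the rule that accepts when $V_{11}\le V_{22}$. Given $V$, its acceptance region for $W_1(1)$ is trivially symmetric and convex.

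The conditional acceptance probability decreases with $V_{11}$, whereas the conditional coverage increases with $V_{11}$. This rule therefore lowers coverage. Symmetry and convexity given the normalizer do not suffice for (4).

## 5. Conclusion

In a correctly specified weak SARMA model, self-normalized intervals remain asymptotically valid after a self-normalized portmanteau test, at all levels. Theorem 2 gives the same conclusion for any scalar estimator and specification test whose joint limit has the form in Proposition 1.

We have not proved (4) when $k\ge2$, $m\ge2$ and the weights are unequal. With the partial-sum normalizer and $m\ge2$, our joint confidence regions are therefore rectangles. The asymptotic statements also concern a fixed, correct model. They give no protection against misspecification that the test fails to detect (see Leeb and Pötscher, 2005).

## Appendix A. Proofs

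### Proof of Theorem 3

Put $V=Y'\Lambda Y$. Then $\Psi_m(\Lambda)=\mathbb P(V-ZZ'\succ0)$. This is a symmetric function of the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_N)$, and we also write it as $\Psi(\lambda)$.

We shall continue $\Psi$ analytically until one eigenvalue is negative. The sign of its imaginary part is easy to find when that eigenvalue lies in $(-1,0)$. A symmetry between that eigenvalue and the weight $-1$ of $ZZ'$ then gives the sign on $(-\infty,-1)$.

**Step 0. Reductions and two formulas.** Add a column to $Y$, a coordinate to $Z$, and an independent Gaussian row $h'$ with weight $\lambda_*$. The enlarged matrix is positive definite for large $\lambda_*$ exactly when the quadratic form without the new row is positive definite on $h^\perp$. That restriction has the law of the original $m\times m$ matrix. Hence
$$\Psi_{m+1}(\Lambda\oplus\lambda_*)\to\Psi_m(\Lambda)\qquad(\lambda_*\to\infty).$$
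We may also add rows whose weights tend to zero. By closure under pointwise limits, we may therefore assume $m\ge3$ and $N\ge m+3$. We also assume $x\ne0$.

The substitution $Z=V^{1/2}u$ gives
$$\Psi(\Lambda)=(2\pi)^{-m/2}\,\mathbb E\Big[(\det V)^{1/2}\int_{|u|\le1}e^{-u'Vu/2}\,du\Big].\tag{6}$$

As is customary in random matrix theory, we write negative powers of determinants as Gaussian integrals, using $(\det M)^{-1/2}=(2\pi)^{-m/2}\int e^{-v'Mv/2}dv$. Under Lebesgue measure on $(u,v)\in\mathbb R^{2m}$, the nonzero eigenvalues $w_1>w_2>0$ of $uu'+vv'$ have image measure
$$\mu(dw)=C_m(w_1w_2)^{(m-3)/2}(w_1-w_2)\,dw_1dw_2 .$$
This is the Jacobian for the eigenvalues of a $2\times2$ Wishart matrix.

Let $G$ be a standard Gaussian matrix with $m$ columns, and let $M=G'\Lambda_*G$ with $\Lambda_*$ positive definite. Let $f(G)\ge0$ be invariant under orthogonal transformations on the right. For measurable $B\subset\mathbb R^{2m}$, diagonalizing $uu'+vv'$ gives
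$$\int_B\mathbb E\big[f e^{-(u'Mu+v'Mv)/2}\big]du\,dv=\int\chi_B(w)\,\mathbb E\big[fe^{-(w_1M_{11}+w_2M_{22})/2}\big]\mu(dw).\tag{7}$$
Here $\chi_B$ depends only on $B$ and satisfies $0\le\chi_B\le1$. It equals $1$ when $B=\mathbb R^{2m}$.

**Step 1. Continuation of an expected log-determinant.** Let $y_1',\dots,y_N'$ be the rows of $Y$, and put $y_0=Z$. For $q\in(0,\infty)^{N+1}$, set
$$M=\sum_{l=0}^Nq_ly_ly_l',\qquad H(q)=\mathbb E\log\det M .$$
Write $\mathbb S=\mathbb C\setminus(-\infty,0]$. We claim two properties.

(a) The function $H$ extends holomorphically to $\mathbb S^{N+1}$. The extension is symmetric and commutes with complex conjugation.

(b) Let $q^*\in(\mathbb C\setminus\{0\})^{N+1}$, and suppose its negative real coordinates are pairwise distinct. Choose a side of the real axis for each of these coordinates. Then $H$, restricted to the chosen sides, extends holomorphically to a full neighborhood of $q^*$.

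We have $0\le\partial_{q_j}\log\det M=y_j'M^{-1}y_j\le1/q_j$, so we may differentiate under the expectation. Write $1/\det M$ as a double Gaussian integral and apply (7) with $f=\partial_{q_j}\det M$. The exponential changes the variance of $y_{li}$ to $(1+w_iq_l)^{-1}$, for $i=1,2$. Thus
$$\partial_{q_j}H(q)=\int\prod_{i=1}^2\prod_{l=0}^N(1+w_iq_l)^{-1/2}\ \mathcal P_j\ \mu(dw),\tag{8}$$
where $\mathcal P_j$ is a polynomial in the quantities $q_l$ and $(1+w_iq_l)^{-1}$.

On compact subsets of $\mathbb S^{N+1}$ we have $|1+wq_l|\ge c(1+w)$ for all $w\ge0$. Since $N\ge m+3$, the integrals (8) converge locally uniformly and are holomorphic. By the identity theorem they define a closed one-form. The set $\mathbb S^{N+1}$ is simply connected, so $H$ extends. Its symmetries persist by the identity theorem. This proves (a).

For (b), note that (8) is a finite sum of iterated integrals
$$\int_0^\infty f_1(w_1)\int_0^{w_1}f_2(w_2)\,dw_2\,dw_1$$
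with holomorphic integrands. Apart from the origin, their singularities are the points $-1/q_l$. Each of these lies on the same side of the real axis as $q_l$.

For each negative coordinate $q_l^*$, deform the path of integration along a small semicircle around $-1/q_l^*$, on the side opposite to the chosen one. These points are distinct, so the semicircles can be taken disjoint and away from the other singularities. When $q$ is near $q^*$ on the chosen sides, Cauchy's theorem shows that the iterated integrals are unchanged.

On the deformed path, $|1+wq_l|\ge c(1+|w|)$ for all $q$ in a small polydisc around $q^*$. Continue the square roots along this path from $w=0$. The gradient of $H$ then extends holomorphically to the polydisc, and so does $H$. This proves (b).

**Step 2. A symmetry.** Let $\lambda$ be positive and put $T=Z'V^{-1}Z$. For $q_0\in\mathbb S$,
$$H(q_0,\lambda)=\mathbb E\log\det V+\mathbb E\log(1+q_0T).$$
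Let $q_0\to-c<0$ from above. By bounded convergence, the imaginary part tends to $\pi\,\mathbb P(cT>1)$. Therefore
$$1-\Psi(\lambda/c)=\frac{H(-c+i0,\lambda)-H(-c-i0,\lambda)}{2\pi i}.\tag{9}$$
By (b), the right side is holomorphic in $\lambda\in\mathbb S^N$. So $\Psi$ has a symmetric holomorphic extension to $\mathbb S^N$, on which (9) holds for every $c>0$.

Fix $\lambda^\circ\in(0,\infty)^{N-1}$ and $b>0$ with $b\neq c$. By (b), $\Psi(\lambda/c)$ has a limit as $\lambda\to(-b,\lambda^\circ)$ with $\operatorname{Im}\lambda_1>0$. It has the conjugate limit with $\operatorname{Im}\lambda_1<0$. Subtracting the two limits in (9) gives
$$4\pi\operatorname{Im}\Psi\Big(\frac{-b+i0}{c},\frac{\lambda^\circ}{c}\Big)=\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'\,H(-c+i\varepsilon0,\,-b+i\varepsilon'0,\,\lambda^\circ).$$
The right side is symmetric in $b$ and $c$, because $H$ is symmetric. Taking $c=1$ yields
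$$\operatorname{Im}\Psi(-b+i0,\lambda^\circ)=\operatorname{Im}\Psi(-b^{-1}+i0,\lambda^\circ/b),\qquad b\ne1.\tag{10}$$

**Step 3. The sign on the cut.** We show that
$$\operatorname{Im}\Psi(-b+i0,\lambda^\circ)\ge0\qquad\text{for all }b>0,\ b\ne1.\tag{11}$$
By (10), it suffices to treat $b<1$.

Take $\Lambda$ diagonal and write $V=V^\circ+\lambda_1y_1y_1'$. In (6), use
$$(\det V)^{1/2}=(\det V^\circ)^{1/2}\{1+\lambda_1y_1'(V^\circ)^{-1}y_1\}^{1/2}$$
with the principal square root. Let $0<b'<1$. For bounded $\lambda_1$ with $\operatorname{Re}\lambda_1\ge-b'$, the integrand is dominated by a polynomial in $Y$ times $e^{b'|y_1|^2/2}$. This bound is integrable. Hence (6) remains valid for $\lambda_1\in\mathbb S$ with $\operatorname{Re}\lambda_1>-1$.

Let $\lambda_1\to-b$ from above. The integral over $u$ tends to a positive number. The square root tends either to a nonnegative number or to $i$ times a positive number. Dominated convergence proves (11).

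**Step 4. The rank-one path and a growth bound.** Put $\Lambda_t=\Lambda+txx'$. For $w\ge0$, define
$$\Sigma(w)=(I+w\Lambda)^{-1},\qquad D(w)=\det(I+w\Lambda),\qquad \kappa(w)=w\,x'\Sigma(w)x .$$
The function $\kappa$ increases strictly from $0$ to $\bar\kappa=x'\Lambda^{-1}x$. With $t=-1/\zeta$, the rank-one formulas read
$$\det(I+w\Lambda_t)=D(w)\frac{\zeta-\kappa(w)}{\zeta},\qquad (I+w\Lambda_t)^{-1}=\Sigma(w)+\frac{w\,\Sigma(w)xx'\Sigma(w)}{\zeta-\kappa(w)}.\tag{12}$$

By the first formula, $\Lambda_t$ has no negative eigenvalue when $\zeta\notin[0,\bar\kappa]$. It is singular only at $\zeta=\bar\kappa$. We may therefore define
$$f(\zeta)=\Psi(\text{eigenvalues of }\Lambda_{-1/\zeta}),\qquad\zeta\in\mathbb C\setminus[0,\bar\kappa].$$
This function is continuous, by the symmetry of $\Psi$. It is holomorphic away from the finitely many branch points of the eigenvalues, and hence on its whole domain. It is also holomorphic at infinity and real on $\mathbb R\setminus[0,\bar\kappa]$.

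Suppose $\zeta=\kappa(w)\in(0,\bar\kappa)$. Then $\Lambda_t$ has the eigenvalue $-1/w$, and its other eigenvalues are positive by interlacing. If this point is approached from above, then $\operatorname{Im}t>0$. An eigenvalue with unit eigenvector $z$ has imaginary part $(\operatorname{Im}t)|x'z|^2\ge0$, so the negative eigenvalue is approached from above. Steps 2 and 3 now give:
$$f\text{ extends continuously from above to }\mathbb R\setminus\{0,\kappa(1),\bar\kappa\},\text{ with }\operatorname{Im}f\ge0\text{ there.}\tag{13}$$

To handle the three exceptional points, we prove that
$$|f(\zeta)|\le C(\operatorname{Im}\zeta)^{-1/2}\quad\text{on bounded subsets of the upper half-plane.}\tag{14}$$
In (6), write $(\det V)^{1/2}=\det V\cdot(\det V)^{-1/2}$ and apply (7) with $B=\{|u|\le1\}$. For $t>0$ this gives
$$\Psi(\Lambda_t)=(2\pi)^{-m}\int\chi_B(w)\prod_{i=1}^2\det(I+w_i\Lambda_t)^{-1/2}\ \mathbb E\det(\tilde Y'\Lambda_t\tilde Y)\ \mu(dw).\tag{15}$$
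The columns of $\tilde Y$ are independent centered Gaussian vectors. The first two have covariances $(I+w_i\Lambda_t)^{-1}$, $i=1,2$, and the others have covariance $I$.

The determinant $\det(\tilde Y'\Lambda_t\tilde Y)$ is a quadratic form in each column, and it is affine in $t$ for fixed $\tilde Y$. Its expectation is therefore bilinear in the two covariance matrices, with coefficients affine in $t$. Substituting (12), we see that (15) continues analytically to $f(\zeta)$ on the upper half-plane.

Let $\zeta$ be bounded and write $\kappa_i=\kappa(w_i)$. The coefficients of the bilinear form are $O(1/|\zeta|)$. The two covariance matrices are $O(1/|\zeta-\kappa_i|)$. The determinant factors contribute $|\zeta|\prod_i\{D(w_i)|\zeta-\kappa_i|\}^{-1/2}$. Consequently
$$|f(\zeta)|\le C\int\prod_{i=1}^2D(w_i)^{-1/2}|\zeta-\kappa_i|^{-3/2}\,\mu(dw).$$
We also have
$$D(w)\ge c(1+w)^N,\qquad \kappa'(w)\ge\frac{c}{(1+w)^2},\qquad \kappa_1-\kappa_2\ge\frac{c\,(w_1-w_2)}{(1+w_1)(1+w_2)}.$$
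Change variables from $w_i$ to $\kappa_i$. Since $m\ge3$ and $N\ge m+3$, we get
$$|f(\zeta)|\le C\int_0^{\bar\kappa}\!\!\int_0^{\bar\kappa}\frac{|\kappa_1-\kappa_2|\,d\kappa_1d\kappa_2}{|\zeta-\kappa_1|^{3/2}|\zeta-\kappa_2|^{3/2}}\le2C\int_0^{\bar\kappa}\frac{d\kappa}{|\zeta-\kappa|^{1/2}}\int_0^{\bar\kappa}\frac{d\kappa}{|\zeta-\kappa|^{3/2}} .$$
The last step uses $|\kappa_1-\kappa_2|\le|\zeta-\kappa_1|+|\zeta-\kappa_2|$. The first integral on the right is bounded, and the second is $O((\operatorname{Im}\zeta)^{-1/2})$. This proves (14).

**Step 5. Conclusion.** Let $\mathcal F$ be a primitive of $f$ on the upper half-plane. By (14), it extends continuously to the real axis. By (13), $\operatorname{Im}\mathcal F$ is nondecreasing on each of the four intervals cut out by the exceptional points. By continuity, it is nondecreasing on $\mathbb R$.

For $h>0$, the function $\operatorname{Im}\{\mathcal F(\zeta+h)-\mathcal F(\zeta)\}$ is bounded and harmonic on the upper half-plane. It is continuous up to the boundary and nonnegative there, so it is nonnegative everywhere. Dividing by $h$ and letting $h\to0$ gives $\operatorname{Im}f\ge0$. The map $t\mapsto-1/t$ preserves the upper half-plane, and the theorem follows. $\square$

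### Proof of Theorem 2

Rescale $K_0$ and $K_1$ so that $c_0=c_1=1$. By linear invariance, we may take $W_1$ standard and
$$W_0=\rho\,e_1'W_1+\sqrt{1-\rho^2}\,W^\circ,\qquad 0\le\rho\le1,$$
where $e_1$ is the first coordinate vector and $W^\circ$ is an independent standard Brownian motion. Put $Z_0=W_0(1)$, $Z=W_1(1)$ and $V_i=V_{K_i}(W_i)$. The operators act on $L_0^2$, so $(Z_0,Z)$ is independent of $(V_0,V_1)$. Define
$$F_0=\mathbb P(Z_0^2\le V_0\mid V_0),\qquad F=\mathbb P(Z'V_1^{-1}Z\le1\mid V_1).$$

**Step 1. The numerators.** This step is the Khatri–Šidák argument. Fix $V_0$ and $V_1$. By Anderson's (1955) theorem, the function
$$z\mapsto\mathbb P(Z'V_1^{-1}Z\le1\mid Z_0=z)$$
is even and nonincreasing in $|z|$. Its value at $Z_0$ therefore has nonnegative covariance with $\mathbf 1\{Z_0^2\le V_0\}$. If $\rho>0$, the function has positive mean and tends to zero at infinity, so the covariance is positive.

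Hence the left side of (4) is at least $\mathbb E(F_0F)$, and it is strictly larger if $\rho>0$. If $\rho=0$, equality in (4) is clear. It remains to prove
$$\mathbb E(F_0F)\ge\mathbb EF_0\ \mathbb EF.\tag{16}$$

**Step 2. Reduction to finite matrices.** Compress $K_0$ and $K_1$ to the first $N$ vectors of an orthonormal basis of $L^2_0$, and add $N^{-2}I_N$ to each. The resulting normalizers converge in probability to $V_0$ and $V_1$. Both $F_0$ and $F$ are bounded, and they are continuous functions of a positive definite normalizer.

It thus suffices to prove (16) when
$$V_1=Y'\Lambda Y,\qquad V_0=\eta'\Lambda_0\eta,\qquad \eta=\rho\,Ye_1+\sqrt{1-\rho^2}\,\eta^\circ .$$
Here $\Lambda$ and $\Lambda_0$ are positive definite, and $\eta^\circ\sim\mathcal N(0,I_N)$ is independent of $Y$. We write $F=F(Y)$.

**Step 3. Signs of the Hermite coefficients.** For $y\in\mathbb C^N$, define the entire function
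$$\mathcal G(y)=\mathbb E\big[F(Y)\exp(y'Ye_1-y'y/2)\big].$$
For real $y$, it equals $\mathbb EF(Y+ye_1')$. The function $F$ is invariant under orthogonal transformations on the right. It follows that $\mathcal G$ is even, and that
$$\mathbb EF(Y+yg')=\mathcal G(|g|y)\qquad(y\in\mathbb R^N,\ g\in\mathbb R^m).$$
Write $\mathcal G=\mathbb EF+\sum_{j\ge1}p_j$, where $p_j$ is a real homogeneous polynomial of degree $2j$.

Fix $y\in\mathbb R^N$, and let $g\sim\mathcal N(0,I_m)$ be independent of $Y$. The columns of $Y+\sqrt t\,yg'$ are independent $\mathcal N(0,I+tyy')$ vectors. The matrix $\Lambda(I+tyy')$ has the same eigenvalues as $\Lambda+txx'$, where $x=\Lambda^{1/2}y$. Therefore
$$\Psi_m(\Lambda+txx')=\mathbb E\,\mathcal G(\sqrt t\,|g|\,y),\qquad t\ge0 .$$

The left side is analytic at $t=0$, since it is the expectation of a bounded function under a nonsingular Gaussian law whose covariance is affine in $t$. Because $F$ is bounded, every derivative of $r\mapsto\mathcal G(ry)$ is bounded on $\mathbb R$. Taylor's formula then gives
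$$\frac{d^j}{dt^j}\Psi_m(\Lambda+txx')\Big|_{t=0}=j!\,\mathbb E|g|^{2j}\,p_j(y).$$
By Theorem 3, $(-1)^jp_j(y)\le0$ for every $j\ge1$. Summing over $j$ yields
$$\mathcal G(iy)\le\mathbb EF\qquad\text{for all }y\in\mathbb R^N.\tag{17}$$

**Step 4. The scalar statistic.** Craig's (1991) formula states that
$$\mathbb P(Z_0^2>r)=\frac2\pi\int_0^{\pi/2}e^{-r/(2\sin^2\phi)}\,d\phi,\qquad r\ge0 .$$
Let $\phi$ be uniform on $(0,\pi/2)$ and, given $\phi$, let $\omega\sim\mathcal N(0,\Lambda_0/\sin^2\phi)$. Take both independent of $(Y,\eta)$. Then $1-F_0=\mathbb E(e^{i\omega'\eta}\mid\eta)$, and so $\mathbb E(1-F_0)=\mathbb Ee^{-|\omega|^2/2}$.

Integrating first over $\eta^\circ$ and $Y$, and then using (17), we obtain
$$\mathbb E\{F(1-F_0)\}=\mathbb E\big[e^{-|\omega|^2/2}\,\mathcal G(i\rho\omega)\big]\le\mathbb EF\ \mathbb E(1-F_0).$$
This is (16). $\square$

### Proof of Theorem 4

By continuity, we may assume that the joint covariance matrix is nonsingular. Let $G_i$ be the matrix whose $\nu+1$ rows are $W_i(1)'$ and $(\int\varphi_jdW_i)'$, $1\le j\le\nu$. Let $\Pi_i$ be the orthogonal projection onto its column space. The Sherman–Morrison formula gives
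$$\frac{\mathcal U_{K_i}(W_i)}{1+\mathcal U_{K_i}(W_i)}=|\Pi_ie_1|^2 .$$
The rows of $(G_0,G_1)$ are independent and identically distributed centered Gaussian vectors. By rotational invariance, we may replace $e_1$ by an independent uniform unit vector $U$.

Let $\vartheta_j\in[0,\pi/2]$, $j\le\min(k,m)$, be the principal angles between the two column spaces. The corresponding pairs of principal vectors span mutually orthogonal planes. In polar coordinates $(r_j,\phi_j)$ for the components of $U$ in these planes,
$$|\Pi_0U|^2=\sum_jr_j^2\cos^2\phi_j+A_0,\qquad|\Pi_1U|^2=\sum_jr_j^2\cos^2(\phi_j-\vartheta_j)+A_1 .$$
The terms $A_0$ and $A_1$ involve only the remaining coordinates. The $\phi_j$ are uniform and independent of each other and of all the other coordinates.

Condition on everything except one $\phi_j$. The two acceptance events become arcs of $\mathbb R/\pi\mathbb Z$, possibly empty or full, centered at $\pi/2$ and $\pi/2+\vartheta_j$. The length of their intersection is nonincreasing in $\vartheta_j\in[0,\pi/2]$. Thus, given $G_0$ and $G_1$, the joint acceptance probability is a nondecreasing function of the sample canonical correlations $\cos\vartheta_j$.

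Perlman and Olkin (1980) proved that every test of independence of two Gaussian blocks whose acceptance region is monotone in the sample canonical correlations is unbiased. Equivalently, with at least $k+m$ degrees of freedom, the expectation of a bounded nondecreasing function of these correlations is smallest when the blocks are independent. Here there are $\nu+1\ge k+m$ degrees of freedom. Under independence the joint acceptance probability is the product of the marginal probabilities, and (4) follows. $\square$

### Proof of Proposition 1

By (A2), $(u_t',v_t')'=\sum_{i\ge1}\psi_i\epsilon_t\epsilon_{t-i}$, with geometrically decreasing vectors $\psi_i$. By (A3) and Davydov's (1968) inequality,
$$\mathbb E\Big(\sum_{t=1}^l\epsilon_t\epsilon_{t-i}\Big)^2\le C\,i\,l .$$
Put $W_n(r)=n^{-1/2}\sum_{t\le nr}(u_t',v_t')'$. The invariance principle for strongly mixing sequences (Herrndorf, 1984) applies to each truncation of the series in $i$. The displayed bound makes the remainder uniformly small in $L^2$. Hence the finite-dimensional laws of $W_n$ converge to those of a Brownian motion $W$ with covariance $\Omega$.

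The same bound gives $\mathbb E|W_n(r)-W_n(r')|^2\le C(|r-r'|+1/n)$. Approximation by step functions on a fixed grid then shows that $(W_n(1),W_n)$ converges in law to $(W(1),W)$, with the $L^2[0,1]$ topology on paths.

Let $g_t(\theta)$ be the vector with components $\epsilon_t(\theta)\,\partial\epsilon_t(\theta)/\partial\theta$ and $\epsilon_t(\theta)\epsilon_{t-h}(\theta)$, $1\le h\le m$. The effect of the initial values decreases geometrically, uniformly in $\theta$. Replacing $\epsilon_t(\theta)$ by $e_t(\theta)$ therefore changes all partial sums of $g_t$ by $O_{\mathbb P}(1)$. Taylor's formula, (3) and the ergodic theorem give
$$\max_{l\le n}\Big|\sum_{t\le l}\{g_t(\hat\theta_n)-g_t(\theta_0)\}-l\,\mathbb E\frac{\partial g_t(\theta_0)}{\partial\theta'}(\hat\theta_n-\theta_0)\Big|=o_{\mathbb P}(\sqrt n).\tag{18}$$
By (A0), the last $m$ rows of the expected derivative equal $\Phi_m$. Taking $l=n$ gives $\sqrt n\,\hat\gamma_m=n^{-1/2}\sum_{t\le n}v_t+o_{\mathbb P}(1)$.

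Centering removes the term of (18) that is linear in $l$. The empirical versions of $J$ and $\Phi_m$ are consistent. Hence the centered partial sums of $(\hat u_t',\hat v_t')'$, divided by $\sqrt n$, equal $W_n(r)-rW_n(1)+o_{\mathbb P}(1)$ uniformly in $r$.

Up to $o_{\mathbb P}(1)$, each normalizer is a continuous function of this path in $L^2[0,1]$. For equal weights this follows by summation by parts. The continuous mapping theorem and (A4) complete the proof. $\square$

### Proof of Theorem 5

The marginal limits in Proposition 1 have continuous laws. Hence $\mathbb P(\mathcal A_n)\to1-\alpha$, and $\mathbb P(\{R\theta_0\in\mathcal I_n\}\cap\mathcal A_n)$ converges to the left side of (4), with $W_0=RW_u$ and $W_1=W_v$. These two processes are independent exactly when $R\Omega_{uv}=0$.

Theorem 2 gives (i), and Theorem 4 gives (iii). Part (ii) follows from (i) and the union bound under $\mathbb P(\cdot\mid\mathcal A_n)$. $\square$
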